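# ADMISSIBLE KERNELS WITH AND WITHOUT A NONNEGATIVITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Kernel estimators of a square integrable multivariate density are compared by mean integrated squared error, uniformly over densities and sample sizes. We characterize admissibility among kernels that are probability densities, a question left open by Cline (1988). A bounded, almost everywhere continuous kernel of this kind is admissible exactly when it is the positive part of a constant minus a variogram. A variational form of the criterion needs no regularity. The Epanechnikov kernel is admissible in this class and the uniform and biweight kernels are not, but the Epanechnikov kernel also fails if only finitely many sample sizes are considered. Among all kernels, Cline's Fourier condition is shown to be insufficient when the kernel does not integrate to 1, and the exact condition is given.

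*Key words and phrases.* Kernel density estimation, admissibility, variogram, complete positivity.

**Introduction.** Given a random sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, consider the estimator

$$\hat f_{n,\kappa}(x)=\frac1n\sum_{i=1}^n\kappa(x-X_i).$$

Here $\kappa$ belongs to the class $\mathcal K$ of real, integrable and square integrable functions, identified when equal almost everywhere. Let $\mathcal P$ consist of the probability densities in $\mathcal K$, and assume throughout that $f\in\mathcal P$. The risk is

$$\operatorname{MISE}(\hat f_{n,\kappa})=E\int(\hat f_{n,\kappa}-f)^2,$$

which is the integrated variance plus the integrated squared bias, $\operatorname{ISB}(\hat f_{n,\kappa})=\int(\kappa*f-f)^2$.

Watson and Leadbetter (1963) found the best kernel for a given $f$ and $n$. For twice differentiable $f$, the asymptotically best member of $\mathcal P$ is the parabolic kernel [Epanechnikov (1969), Sacks and Ylvisaker (1981)]. Cline (1988) asked instead which kernels cannot be improved for all $f$ and $n$ at once. His answer was that the Fourier transform $\psi$ of $\kappa$ must lie in $[0,1]$, and that this suffices. The necessity is now textbook material [Tsybakov (2009), Section 1.3].

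That condition excludes the Epanechnikov kernel and most other compactly supported kernels in use. But Cline's improvement truncates $\psi$, and this can destroy nonnegativity. He observed that a user who insists on nonnegative kernels needs a weaker notion of admissibility, and he left that notion uncharacterized. We know of no later characterization.

Let $N$ be a nonempty set of sample sizes. Say that $\kappa_1$ *dominates* $\kappa$ on $N$ if

$$\operatorname{MISE}(\hat f_{n,\kappa_1})\le\operatorname{MISE}(\hat f_{n,\kappa})\quad\text{for all } n\in N \text{ and } f\in\mathcal P.$$

A member of a class is *$N$-admissible* in that class if no other member dominates it on $N$. Cline's definition is the case of the class $\mathcal K$ with $N=\{1,2,\dots\}$.

Theorem 1 determines the admissible members of $\mathcal P$ for infinite $N$. Among bounded, lower semicontinuous kernels they are exactly the functions $(c-\gamma)_+$ with $\gamma$ a variogram. This one form contains the bounded densities with nonnegative transform and also the Epanechnikov kernel, for which $\gamma$ is quadratic. The theorem further assigns to every $\kappa\in\mathcal P$ an admissible replacement in $\mathcal P$. If $\kappa$ is inadmissible and is used with bandwidth $h$, the replacement lowers MISE by at least a fixed positive multiple of $1/(nh^d)$, whatever the density.

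Theorem 2 returns to $\mathcal K$. Cline's definition allows $\int\kappa\ne1$, and in that generality his theorem is false. His proof derives a pointwise inequality from a spanning property of normal characteristic functions, but inequalities do not pass to a linear span. We confirm his conclusion when $\int\kappa=1$ and find the correct condition otherwise. It involves complete positivity, a notion used on $\mathbb R^d$ for geometric purposes by DeCorte, de Oliveira Filho and Vallentin (2022).

Theorem 3 treats finite $N$, in $\mathcal K$ and for lower semicontinuous members of $\mathcal P$. Byholt and Hjort (1996) noticed that the normal kernel can beat the Epanechnikov kernel when $f$ is normal and $n$ is very small. It turns out that, for every $M$, a single nonnegative kernel beats it for all $f$ and all $n\le M$.

All comparisons are between nonrandom kernels. Classes defined by a number of sign changes are not treated, and we do not know whether the semicontinuity assumptions can be removed. The theorems and their corollaries occupy the next section, and particular kernels are examined in the last.

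**Results.** Write $\|\cdot\|$ for the $L^2$ norm, $u_\pm=\max(\pm u,0)$ and $\tilde u(t)=\int e^{it\cdot x}u(x)\,dx$. The transforms of $\kappa$, $\kappa_1$ and $f$ are $\psi$, $\psi_1$ and $\varphi$. A kernel is called lower semicontinuous if it has such a version, as every almost everywhere continuous member of $\mathcal P$ does. A *variogram* is a function

$$\gamma(x)=x'Ax+\int(1-\cos t\cdot x)\,\mu(dt),\tag{1}$$

where $A$ is nonnegative definite, $\mu\ge0$ and $\int\min(1,|t|^2)\,\mu(dt)<\infty$. Three standard facts will be used.

(F1) A real function $\gamma$ is a variogram if and only if $e^{-s\gamma}$ is a characteristic function for every $s>0$. In that case $\gamma^{1/2}$ is subadditive [Berg and Forst (1975)]. If $Q$ is real, continuous and positive definite, then $Q(0)-Q$ is a variogram.

(F2) Suppose continuous positive definite functions bounded by $L$ converge vaguely, when regarded as densities of measures. Then the limit has a continuous positive definite density bounded by $L$. (Apply Helly's theorem to their Bochner measures.)

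(F3) Let $C$ be a convex cone in a real vector space. Let $\Lambda$ be a nonempty convex set of linear functionals, compact under pointwise convergence. Then either $\max_{\ell\in\Lambda}\ell(h)<0$ for some $h\in C$, or some $\ell\in\Lambda$ is nonnegative on $C$. This is a case of the minimax theorem of Fan (1953).

For $\kappa\in\mathcal P$ define

$$J(P)=\int(\kappa-P_+)^2+2\int\kappa P_-,\qquad \delta(\kappa)=\inf_{c,\gamma}J(c-\gamma),$$

where the infimum is over real $c$ and variograms $\gamma$.

THEOREM 1. *Let $N$ be infinite and $\kappa\in\mathcal P$.*

(i) *$\kappa$ is $N$-admissible in $\mathcal P$ if and only if $\delta(\kappa)=0$.*

(ii) *If $\kappa$ is bounded and lower semicontinuous, it is $N$-admissible in $\mathcal P$ if and only if $\kappa=(c-\gamma)_+$ for some $c>0$ and some variogram $\gamma$.*

(iii) *The set $\mathcal Q=\{q\in\mathcal P:\operatorname{Re}\tilde q\ge\operatorname{Re}\psi\}$ has a unique member $\kappa^*$ of least norm. This kernel is $N$-admissible in $\mathcal P$, and $\|\kappa\|^2-\|\kappa^*\|^2=\delta(\kappa)$. For all $n$ and $f$,*

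$$\operatorname{ISB}(\hat f_{n,\kappa^*})\le\operatorname{ISB}(\hat f_{n,\kappa}),\qquad \operatorname{MISE}(\hat f_{n,\kappa^*})\le\operatorname{MISE}(\hat f_{n,\kappa})-\frac{\delta(\kappa)}n.\tag{2}$$

PROOF. *Step 1: consequences of domination.* This step applies to arbitrary $\kappa,\kappa_1\in\mathcal K$. With $g=|\varphi|^2$, the formula of Watson and Leadbetter is

$$(2\pi)^d\operatorname{MISE}(\hat f_{n,\kappa})=\frac1n\int|\psi|^2(1-g)+\int|1-\psi|^2g,\tag{3}$$

the last term being $(2\pi)^d\operatorname{ISB}$. As Cline noted, it follows that a kernel is dominated by its even part. So admissible kernels are even, in either class and for any $N$. Also, $n(2\pi)^d[\operatorname{MISE}(\hat f_{n,\kappa_1})-\operatorname{MISE}(\hat f_{n,\kappa})]$ equals

$$D_n(g)=\int(|\psi_1|^2-|\psi|^2)(1+(n-1)g)-2n\int\operatorname{Re}(\psi_1-\psi)\,g.\tag{4}$$

Suppose $\kappa_1$ dominates $\kappa$ on $N$. Taking $g=e^{-|t|^2/\varepsilon}$ and letting $\varepsilon\to0$ gives, for any $N$,

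$$D_n(0)=(2\pi)^d(\|\kappa_1\|^2-\|\kappa\|^2)\le0.\tag{5}$$

Suppose further that $N$ is infinite and $\psi(0)=1$. The function $H=|1-\psi_1|^2-|1-\psi|^2$ is bounded, continuous and even, with $H(0)\ge0$. Letting $n\to\infty$ in (3) shows that $\int Hg\le0$ for every $f$. Fix $s\ne0$ and take $f$ proportional to $(1+\cos s\cdot x)e^{-\varepsilon|x|^2}$. As $\varepsilon\to0$, the density $g/\int g$ converges weakly to the law with masses $\frac23,\frac16,\frac16$ at $0,s,-s$. Hence $2H(0)+H(s)\le0$, and so

$$|1-\psi_1|\le|1-\psi|\quad\text{everywhere}.\tag{6}$$

*Step 2: the kernel $\kappa^*$.* The set $\mathcal B=\{q\in L^2:q\ge0,\ \int q\le1\}$ is convex, and it is closed by Fatou's lemma. The functional

$$\Pi(q)=\int(\operatorname{Re}\psi-\operatorname{Re}\tilde q)_+^2\,e^{-|t|^2}dt$$

is convex and continuous on $L^2$. We have $\mathcal Q=\{q\in\mathcal B:\Pi(q)=0\}$, because the inequality at $t=0$ forces $\int q=1$. Thus $\mathcal Q$ is closed and convex. It contains $\kappa$ and is invariant under reflection. It therefore has a unique member $\kappa^*$ of least norm, and $\kappa^*$ is even.

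If $\kappa_1\in\mathcal Q$ is even, then $\operatorname{Re}\psi\le\psi_1\le1$. This implies (6), so ISB is not increased. It also implies $\psi_1^2-|\psi|^2\le2(\psi_1-\operatorname{Re}\psi)$. By (4), for all $n$ and $f$,

$$\operatorname{MISE}(\hat f_{n,\kappa_1})\le\operatorname{MISE}(\hat f_{n,\kappa})-\frac{\|\kappa\|^2-\|\kappa_1\|^2}{n}.\tag{7}$$

In particular $\kappa^*$ dominates $\kappa$, so an admissible $\kappa$ equals $\kappa^*$.

Conversely, let $\kappa=\kappa^*$, so that $\psi$ is real. Any $\kappa_1\in\mathcal P$ that dominates $\kappa$ lies in $\mathcal Q$ by (6), and then equals $\kappa^*$ by (5). Thus $\kappa$ is admissible exactly when $\kappa=\kappa^*$. The set $\mathcal Q$ formed from $\kappa^*$ is contained in the one formed from $\kappa$, so $(\kappa^*)^*=\kappa^*$. Parts (i) and (iii) will follow once we show that $\delta(\kappa)=\|\kappa\|^2-\|\kappa^*\|^2$.

*Step 3: duality.* Let $P=c-\gamma$ have $J(P)<\infty$. Then

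$$J(P)=\|\kappa\|^2+\|P_+\|^2-2\int\kappa P.\tag{8}$$

We claim that $\int\gamma\kappa^*\le\int\gamma\kappa$. For the integral in (1), this follows from Tonelli's theorem and $\kappa^*\in\mathcal Q$. For the quadratic part, use the identity

$$\int(u\cdot x)^2q(x)\,dx=\lim_{s\to0}2s^{-2}\bigl(1-\operatorname{Re}\tilde q(su)\bigr),$$

which holds in $[0,\infty]$ for every density $q$. Consequently

$$\|\kappa^*\|^2+\|P_+\|^2\ge2\int\kappa^*P\ge2\int\kappa P,$$

and $J(P)\ge\|\kappa\|^2-\|\kappa^*\|^2$. For quadratic $\gamma$ this is essentially the comparison of Hodges and Lehmann (1956).

For the reverse inequality, let $q_k$ minimize $\|q\|^2+k\Pi(q)$ over $\mathcal B$. The minimum is at most $\|\kappa\|^2$. By weak lower semicontinuity, every weak limit point of $(q_k)$ lies in $\mathcal Q$, and hence $\liminf\|q_k\|\ge\|\kappa^*\|$. Put

$$\mu_k(t)=k(\operatorname{Re}\psi(t)-\operatorname{Re}\tilde q_k(t))_+\,e^{-|t|^2},\qquad Q_k(x)=\int\cos(t\cdot x)\,\mu_k(t)\,dt.$$

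Then $Q_k$ is continuous, positive definite and square integrable. The first order condition for $q_k$ is

$$\int(q_k-Q_k)(q-q_k)\ge0\quad\text{for all }q\in\mathcal B,$$

so $q_k$ is the projection of $Q_k$ on $\mathcal B$.

This projection is $(Q_k-c_k)_+$, where $c_k=0$ if $\int(Q_k)_+\le1$, and otherwise $c_k>0$ is chosen to make the integral 1. Indeed, that function satisfies the displayed condition. [The same correction is applied to density estimates by Glad, Hjort and Ushakov (2003).] Set $P_k=Q_k-c_k$, which is a constant minus a variogram. Since $c_k(1-\int q_k)=0$,

$$\int\kappa P_k-\|q_k\|^2=\int(\kappa-q_k)P_k=\int(\operatorname{Re}\psi-\operatorname{Re}\tilde q_k)\,\mu_k\ge0.$$

By (8), $J(P_k)\le\|\kappa\|^2-\|q_k\|^2$. Letting $k\to\infty$ completes the proof of (i) and (iii).

*Step 4: the closed form.* If $\kappa=(c-\gamma)_+$, then $J(c-\gamma)=0$ and $\kappa$ is admissible. Conversely, let $\kappa$ be admissible, bounded and lower semicontinuous. By Step 3, $J(P_k)\to0$, so $(P_k)_+\to\kappa$ in $L^2$ and $\int\kappa(P_k)_-\to0$. The set $U=\{\kappa>0\}$ is open, and $\kappa$ is bounded away from 0 on its compact subsets. Hence $P_k\to\kappa$ in $L^1$ on every such subset.

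Let $\beta$ be a bounded density on the unit ball with $\tilde\beta\ge0$. Put $\beta_j(x)=j^d\beta(jx)$ and $K_j=\{x:|x|\le j,\ \operatorname{dist}(x,U^c)\ge2/j\}$. For each $j$, choose $k$ so large that $T_j=P_k*\beta_j$ satisfies

$$T_j\le\kappa*\beta_j+1/j\ \text{ on }\mathbb R^d,\qquad |T_j-\kappa*\beta_j|\le1/j\ \text{ on }K_j.\tag{9}$$

The first bound comes from the $L^2$ convergence and the Cauchy–Schwarz inequality, the second from the $L^1$ convergence. Each $T_j$ is a positive definite function minus a constant, so $\gamma_j=T_j(0)-T_j$ is a variogram.

Fix a closed ball $B\subset U$ and let $L=1+\sup\kappa$. For large $j$, (9) gives $T_j\le L$ everywhere and $T_j\ge-1$ on $B$. Thus $-1\le T_j(0)\le L$, and $\gamma_j\le L+1$ on $B$. By subadditivity, $\gamma_j\le4(L+1)$ on $B-B$, which is a ball about the origin. A second use of subadditivity gives $|T_j(x)|\le C(1+|x|^2)$, with $C$ independent of $j$.

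The sequence $(T_j)$ is therefore bounded in $L^2(e^{-|x|^2}dx)$. By Mazur's lemma and passage to a subsequence, there are convex combinations $S_j$ of $T_j,T_{j+1},\dots$ that converge almost everywhere to a locally bounded function $S$, with $S_j(0)$ converging to a number $a$. Since $\kappa*\beta_j\to\kappa$ almost everywhere, (9) shows that $S=\kappa$ almost everywhere on $U$ and $S\le0$ almost everywhere off $U$. That is, $\kappa=S_+$.

For $s>0$, the functions $e^{s(S_j-S_j(0))}$ are characteristic functions. By (F2), $e^{s(S-a)}$ has a continuous positive definite version. Taking $s=1$ and using local boundedness, we may take $S$ to be continuous. Then $e^{s(S-S(0))}$ is a characteristic function for every $s>0$. By (F1), $\gamma=S(0)-S$ is a variogram, and $c=S(0)$ is positive because $\kappa\ne0$. □

The remaining theorems need one more notion. Call a function *completely positive* if it is a locally uniform limit of finite nonnegative combinations of functions $|\varphi|^2$ with $f\in\mathcal P$. Such a function $r$ is continuous, even and positive definite, with $0\le r\le r(0)$. Sums, products and locally uniform limits preserve the property. Let $\mathcal G$ be the set of completely positive $g$ with $g(0)\le1$.

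Fix $u\in\mathcal P$ such that $\tilde u$ has compact support, for example a product of Fejér densities. Let $b_\varepsilon(t)$ be the probability density proportional to $|\tilde u(t/\varepsilon)|^2$.

LEMMA. (i) *If $r$ is completely positive, so is $r*b_\varepsilon$.*

(ii) *Let the measure $m$ be a vague limit of completely positive functions, with $m(dt)\le L\,dt$ near the origin. Then $m$ has a completely positive density bounded by $L$. In particular, $\mathcal G$ is weak-star compact in $L^\infty$.*

(iii) *If $\kappa_1$ dominates $\kappa$ on $N$, then $D_n(g)\le0$ for all $n\in N$ and all square integrable $g\in\mathcal G$.*

PROOF. (i) It suffices to take $r=|\varphi|^2$. By Plancherel's identity, $(r*b_\varepsilon)(t)$ is a positive multiple of

$$\int\left|\int e^{it\cdot x}f(x)\,u(\varepsilon(x-z))\,dx\right|^2dz.$$

For each $z$, the integrand is completely positive in $t$. It is jointly continuous in $(z,t)$ and is bounded by its value at $t=0$, which is integrable in $z$. So the integral is a locally uniform limit of Riemann sums.

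(ii) If $r_k\to m$ vaguely, then $r_k*b_\varepsilon\to m*b_\varepsilon$ locally uniformly. So $m*b_\varepsilon$ is completely positive. It is bounded by its value at 0, which is at most $L$ for small $\varepsilon$. Letting $\varepsilon\to0$ and applying (F2) shows that $m$ has a continuous density $r\le L$. Finally, $r*b_\varepsilon\to r$ locally uniformly.

(iii) Write $g=\lim g_k$, where $g_k$ is a finite nonnegative combination of functions $|\varphi|^2$. After division by $\max(1,g_k(0))$, its coefficients sum to at most 1. Then $g_ke^{-\varepsilon|t|^2}$ is a combination of the same kind. Since $D_n$ is affine, domination and (5) give $D_n(g_ke^{-\varepsilon|t|^2})\le0$. Let $k\to\infty$ and then $\varepsilon\to0$, using dominated convergence. □

We can now give the corrected form of Cline's theorem. The necessity arguments here and in Theorem 3 follow the separation method of Wald (1950).

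THEOREM 2. *Let $N$ be infinite. A kernel $\kappa\in\mathcal K$ is $N$-admissible in $\mathcal K$ if and only if one of the following holds:*

(a) *$0\le\psi\le1$ and $\psi(0)=1$;*

(b) *$\psi=r/(1+r)$ for a completely positive $r$.*

PROOF. Let $\kappa_1$ dominate $\kappa$. Under (a), (6) gives $\operatorname{Re}\psi_1\ge\psi\ge0$, and then (5) gives $\psi_1=\psi$.

Under (b), $r\le(1+r(0))\psi$ is square integrable. Apply Lemma (iii) to $r/(1+r(0))$, divide by $n$ and let $n\to\infty$. This yields $\int(|1-\psi_1|^2-|1-\psi|^2)r\le0$. Adding (5),

$$0\ge\int\bigl(|\psi_1|^2-\psi^2\bigr)+\int\bigl(|1-\psi_1|^2-(1-\psi)^2\bigr)r=\int(1+r)|\psi_1-\psi|^2.$$

Again $\kappa_1=\kappa$.

Now let $\kappa$ be admissible, so that $\psi$ is real and even. Let $V$ be the space of real, even, smooth functions of compact support. Each $h\in V$ is the transform of a kernel. If $\psi$ leaves $[0,1]$, a small nonzero $h\in V$ supported where it does so moves $\psi$ closer to both 0 and 1. This is impossible by (3), so $0\le\psi\le1$. It remains to derive (b) when $\psi(0)<1$.

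Choose $b=b_\varepsilon$ supported in a closed ball about 0 on which $\psi<1$. Let $\mathcal M$ be the vague closure of the set of measures $r\,dt$ with $r$ completely positive and $\int br=1$. For such $r$, Lemma (i) gives $r*b\le(r*b)(0)=1$. Covering a compact set by finitely many translates of $\{b>b(0)/2\}$ shows that these measures are uniformly bounded on it. [This is a Wiener-type inequality; see Gaál and Révész (2018).] Hence $\mathcal M$ is convex and vaguely compact, and $\int b\,dm=1$ for all $m\in\mathcal M$.

Apply (F3), with $C=V$, to the functionals

$$h\mapsto w\int h(\psi-g)-(1-w)\int h(1-\psi)\,dm,\qquad 0\le w\le1,\ g\in\mathcal G,\ m\in\mathcal M.$$

Suppose the first alternative holds. Then there are $h\in V$ and $a>0$ with

$$\int h(\psi-g)\le-a\ \text{ on }\mathcal G,\qquad \int h(1-\psi)\,dm\ge a\ \text{ on }\mathcal M.$$

Let $\psi_1=\psi+\eta h$. For $g=|\varphi|^2$ put $m=g\,dt/\int bg\in\mathcal M$. Apart from the factor $(2\pi)^{-d}$, the changes in MISE at $n=1$ and in ISB are, respectively,

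$$2\eta\int h(\psi-g)+\eta^2\int h^2\qquad\text{and}\qquad\left(\int bg\right)\left(-2\eta\int h(1-\psi)\,dm+\eta^2\int h^2\,dm\right).$$

Since $\int h^2dm$ is bounded on $\mathcal M$, one small $\eta>0$ makes both negative for all $f$. By (3), MISE at any $n$ is a convex combination of MISE at $n=1$ and ISB. This contradicts admissibility.

So one of the functionals vanishes on $V$. All the measures involved are even, and therefore

$$w(\psi-g)\,dt=(1-w)(1-\psi)\,m(dt).$$

Here $w>0$, because $\int b(1-\psi)\,dm>0$. The measure $w^{-1}(1-w)m$ has a bounded density near 0. By Lemma (ii), it has a completely positive density $r_0$ on all of $\mathbb R^d$. By continuity, $\psi-g=(1-\psi)r_0$ everywhere, which is to say

$$1-g=(1-\psi)(1+r_0).$$

Hence $g\le g(0)<1$ and $\psi<1$. Finally,

$$r=\frac{\psi}{1-\psi}=\frac{g+r_0}{1-g}=(g+r_0)\sum_{k\ge0}g^k$$

is completely positive. □

For finitely many sample sizes, the admissible kernels are the Bayes kernels and their limits. The formula in part (i) below is that of Watson and Leadbetter, with $|\varphi|^2$ replaced by a member of $\mathcal G$.

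THEOREM 3. *Let $N$ be finite, with largest element $M$.*

(i) *A kernel $\kappa\in\mathcal K$ is $N$-admissible in $\mathcal K$ if and only if $\psi=Mg/(1+(M-1)g)$ for some $g\in\mathcal G$.*

(ii) *A lower semicontinuous $\kappa\in\mathcal P$ is $N$-admissible in $\mathcal P$ if and only if $\kappa=(T-c)_+$, where $c\ge0$ and*

$$T=\sum_{n\in N}w_n\bigl(nG_n-(n-1)G_n*\kappa\bigr).\tag{10}$$

*Here the $w_n$ are nonnegative and sum to 1, and the $G_n\in\mathcal K$ have transforms $g_n\in\mathcal G$.*

PROOF. Rewrite (4) as

$$D_n(g)=2\ell_{n,g}(\kappa_1-\kappa)+\int|\psi_1-\psi|^2(1+(n-1)g),\tag{11}$$

where

$$\ell_{n,g}(p)=\operatorname{Re}\int\overline{\tilde p}\,\bigl[\psi+(n-1)g\psi-ng\bigr].$$

Under the condition in (i), $g\le\psi$ is square integrable and $\ell_{M,g}=0$. By Lemma (iii) and (11), no other kernel dominates $\kappa$.

Under the condition in (ii), $\kappa-T=(T-c)_--c$. So for $\kappa_1\in\mathcal P$,

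$$\sum w_n\ell_{n,g_n}(\kappa_1-\kappa)=(2\pi)^d\int(\kappa_1-\kappa)(\kappa-T)=(2\pi)^d\int\kappa_1(T-c)_-\ge0.$$

The same conclusion follows.

Conversely, let $\kappa$ be admissible, and hence even. In case (i), let $C=V$. In case (ii), take an even lower semicontinuous version of $\kappa$ and put $U=\{\kappa>0\}$. Let $C$ be the convex cone of those $p\in V$ for which $\int p=0$ and the closure of $\{p<0\}$ lies in $U$. In both cases, if $p\in C$, then $\kappa+\eta p$ stays in the relevant class for small $\eta>0$.

Apply (F3) to the functionals $\sum_{n\in N}w_n\ell_{n,g_n}$, with $w$ a probability vector and $g_n\in\mathcal G$. By (11), the first alternative would give a dominating kernel $\kappa+\eta p$. So one of these functionals is nonnegative on $C$. Let $G_n$ be the finite nonnegative measure with transform $g_n$, and define the even signed measure $T$ by (10). Then $F=\kappa\,dx-T$ satisfies $\int p\,dF\ge0$ for all $p\in C$.

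In case (i), this means $F=0$. Hence

$$\psi=\frac{\sum w_nng_n}{1+\sum w_n(n-1)g_n}\in[0,1],\qquad g:=\frac{\psi}{M-(M-1)\psi}=\frac{\sum w_nng_n}{M-\sum w_n(M-n)g_n}.$$

Since $\sum w_n(M-n)g_n\le M-1$, a geometric expansion shows that $g$ is completely positive. As $g\le1$, this proves (i).

In case (ii), fix a probability density $p_0\in V$ supported in $U$, and put $c=-\int p_0\,dF$. For nonnegative $v\in V$, the function $v-p_0\int v$ lies in $C$. So does its negative if $v$ is supported in $U$. It follows that $F+c\,dx$ is a nonnegative measure that vanishes on $U$. Because $F$ is finite, $c\ge0$. Moreover,

$$\sum w_nnG_n\le\Bigl(\kappa+c+\sum w_n(n-1)G_n*\kappa\Bigr)dx.$$

Thus each $G_n$ with $w_n>0$ has an integrable density bounded by a constant plus an $L^2$ function. Such a density is square integrable. The other $G_n$ may be taken to be 0. Now $T$ is a function with $T-c\le\kappa$ and equality on $U$, so $\kappa=(T-c)_+$. □

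We turn to some consequences. The first shows that the gain in (2) has the order of the integrated variance and, for even kernels, cannot be enlarged. Write $\kappa_h(x)=h^{-d}\kappa(x/h)$.

COROLLARY 1. *Let $\kappa\in\mathcal P$. For all $h>0$, $n$ and $f$, replacing $\kappa_h$ by $(\kappa^*)_h$ lowers MISE by at least $\delta(\kappa)/(nh^d)$. If $\kappa$ is even, no member of $\mathcal P$ achieves this with a larger constant.*

PROOF. Rescaling both kernel and density by $h$ multiplies MISE by $h^{-d}$, so the first claim follows from (2). A kernel $\kappa_1$ that achieves a constant $\delta'>0$ lies in $\mathcal Q$ by (6). The limit leading to (5) gives $\delta'\le\|\kappa\|^2-\|\kappa_1\|^2\le\delta(\kappa)$. □

Admissibility in $\mathcal P$ also forces a definite shape.

COROLLARY 2. *Let $\kappa\in\mathcal P$ be bounded, lower semicontinuous and $N$-admissible in $\mathcal P$. Then $\kappa$ has a continuous even version with its maximum at 0. If $N$ is finite, then $\kappa=(c-\gamma)_+$ with $\gamma$ a bounded variogram.*

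PROOF. An $N$-admissible kernel is admissible for the set of all sample sizes, so Theorem 1(ii) gives the first claim. For finite $N$, the function $T$ in (10) is bounded above and has transform $\sum w_ng_n(n-(n-1)\psi)\ge0$. Integrating $T$ against normal densities of shrinking variance shows, by monotone convergence, that this transform is integrable. So $T$ has a continuous positive definite version, and we take $\gamma=T(0)-T$. □

Many standard kernels are polynomial near the origin. Among these the Epanechnikov kernel is singled out without any asymptotic criterion.

COROLLARY 3. *Let $\kappa\in\mathcal P$ be bounded and lower semicontinuous, and equal to a polynomial near 0. For infinite $N$, it is $N$-admissible in $\mathcal P$ if and only if $\kappa(x)=(c-x'Ax)_+$ with $A$ positive definite. For finite $N$, it is never $N$-admissible in $\mathcal P$.*

PROOF. Suppose $\kappa=(c-\gamma)_+$. Then $\gamma$ equals a polynomial $R$ near 0. A univariate characteristic function that agrees near 0 with an entire function agrees with it on the whole line [Lukacs (1970), Chapter 7]. Applying this to $s\mapsto e^{-\gamma(sx)}$ gives $\gamma=R$ everywhere. A variogram is even, vanishes at 0 and grows at most quadratically, so $\gamma=x'Ax$. Integrability of $\kappa$ makes $A$ positive definite. In particular $\gamma$ is unbounded. Now apply Theorem 1(ii) and Corollary 2. □

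The last corollary identifies a large family of exceptions to Cline's criterion.

COROLLARY 4. *Let $\kappa\in\mathcal K$ be nonzero, with $0\le\psi\le1$ and $\psi(0)<1$. Suppose that $\psi(0)<\sup\psi$, or that $\psi(0)-\psi(t)=o(|t|^2)$ as $t\to0$. Then $\kappa$ is inadmissible in $\mathcal K$ for every $N$.*

PROOF. Otherwise Theorem 2(b) holds, and $r/r(0)$ is a characteristic function. It has its maximum at 0, which rules out the first condition. Under the second it equals $1+o(|t|^2)$ and is therefore constant. This is impossible because $\psi\in L^2$. □

**Examples.** Normal kernels and products of triangular densities have completely positive transforms. They are admissible in both classes for every $N$, because $\psi/(M-(M-1)\psi)$ is a power series in $\psi$ with nonnegative coefficients.

Now let $N$ be infinite. Since $|x|^\alpha$ is a variogram for $0<\alpha\le2$, the densities proportional to

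$$(1-|x|^\alpha)_+,\qquad0<\alpha\le2,$$

are admissible in $\mathcal P$ in every dimension. They include the conical and Epanechnikov kernels. So is any member of $\mathcal P$ proportional to $(Q-c)_+$ with $Q$ real, continuous and positive definite, such as a normal curve lowered by a constant.

Boundedness cannot be dropped from Theorem 1(ii). For $0<\alpha<d/2$, let $\kappa=a(|x|^{-\alpha}-1)_+$ be normalized. The function $(\varepsilon+|x|^2)^{-\alpha/2}$ is positive definite, and

$$J\bigl(a(\varepsilon+|x|^2)^{-\alpha/2}-a\bigr)\to0\quad\text{as }\varepsilon\to0.$$

So this unbounded kernel is admissible in $\mathcal P$ by Theorem 1(i).

Many common kernels are inadmissible in $\mathcal P$ for every $N$. Corollary 3 excludes the uniform, biweight and triweight kernels, the quadratic B-spline and, for $d\ge2$, the product of univariate Epanechnikov kernels. Its proof also excludes the cosine kernel, which would have to be periodic. The tricube kernel fails because a nonzero variogram cannot be $o(x^2)$ at 0.

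An improvement can be written down directly. Let $v$ be a smooth even density, compactly supported in the open unit ball, with $\tilde v\ge0$. For the biweight $\kappa(x)=\frac{15}{16}(1-x^2)_+^2$, put

$$p=-v''-2av^{(4)}-a^2v^{(6)},\qquad\text{so that}\qquad\tilde p=t^2(1-at^2)^2\tilde v\ge0.$$

Then $\int p\kappa=-\int v\kappa''-45a$, which is negative for large $a$. For small $\eta>0$, the kernel $\kappa+\eta p$ lies in $\mathcal Q$ and has smaller norm. By (7), it is strictly better for all $n$ and $f$. It has the same support and smoothness as the biweight, so prescribing those properties, as in Müller (1984), does not restore admissibility.

The Epanechnikov kernel $\kappa(x)=a(1-|x|^2)_+$ can be improved in a similar way for all $n\le M$. With $\Delta$ the Laplacian, take

$$p=\Delta^2v+\varepsilon\Delta v,\qquad\text{so that}\qquad\tilde p=(|t|^4-\varepsilon|t|^2)\tilde v.$$

Here $\int p\kappa=-2da\varepsilon$, while $\int(\tilde p)_-=O(\varepsilon^{2+d/2})$. For $n\le M$ we have $0\le g(n-(n-1)\psi)\le2M$, and therefore

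$$\ell_{n,g}(p)\le-2da(2\pi)^d\varepsilon+2M\int(\tilde p)_-.$$

The right side is negative for small $\varepsilon$. By (11), for small $\eta>0$ the density $\kappa+\eta p$ has strictly smaller MISE for every $f$ and every $n\le M$. It has the same support, and the comparison holds at every common bandwidth.

Finally, consider Cline's own setting with $d=1$. By Corollary 4, the kernel with $\psi(t)=a/(1+t^4)$ is inadmissible for $0<a<1$, although $0\le\psi\le1$. A second counterexample can be checked by hand. Let $b(t)=(1-|t|)_+$ and

$$\psi(t)=b(t-2)+b(t+2),\qquad\psi_1=\tfrac12b+\tfrac56\psi.$$

Both are transforms of members of $\mathcal K$, and $0\le\psi\le1$. We have $\int(\psi_1^2-\psi^2)=-\frac{13}{54}$ and $\psi_1^2-\psi^2\le\frac14b$. Since $b*g$ is positive definite, $\int\psi g\le2\int bg$. Then (4) gives

$$D_n(g)\le-\tfrac{13}{54}+n\int\bigl(\tfrac13\psi-\tfrac34b\bigr)g\le-\tfrac{13}{54}$$

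for every sample size and every density.
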